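# Lower Bounds for Conflict Resolution on Difference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that no strategy for selecting conflicts and values makes the conflict resolution algorithm of Korovin, Tsiskaridze and Voronkov polynomial on difference constraints, when the variable order and the initial assignment are prescribed. We construct satisfiable acyclic systems with $n$ variables, together with an order, on which every run from the zero assignment derives $2^{\Omega(n^{1/3})}$ constraints. In contrast, the Fourier-Motzkin method with subsumption solves any system of difference constraints with $O(n^3)$ inferences under any order. We also show that for the maximal overlap strategy the worst case over all difference systems and orders is $2^{\Theta(n)}$, however values are selected.

## 1 Introduction

This paper studies how much can be gained by tuning the *conflict resolution algorithm* CRA of Korovin, Tsiskaridze and Voronkov [7]. The algorithm solves linear inequalities by repairing an assignment one variable at a time. It makes a Fourier-Motzkin inference only when a repair is impossible. Its authors proved that it never makes a redundant inference and gave systems on which it is exponentially faster than the Fourier-Motzkin method. They left the search for good strategies as future work.

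We prove a separation in the opposite direction, using only *difference constraints* $v\ge u+c$. On such constraints the Fourier-Motzkin method becomes cubic as soon as it discards the weaker of any two constraints that differ only in the constant. One might expect the semantic non-redundancy of CRA to be worth at least as much as this syntactic test. Our results show that it is not.

- For a suitable system and variable order, *every* run from the zero assignment makes $2^{\Omega(n^{1/3})}$ inferences (Theorem 2). Conflicts and values may be selected with unlimited computing power and full knowledge of the solutions.
- For the maximal overlap strategy implemented in [7], a simpler system and order give the bound $2^{n/5}$, again from the zero assignment and for all choices of values. This strategy makes $O(3^n)$ inferences on any difference system (Theorem 1).

The first bound survives the removal of redundant constraints and the addition of Chernikov's restrictions. It also extends to deterministic ordering heuristics that ignore constant terms. It does not hold for all variable orders, and we prove nothing about random orders.

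Every projection of a difference system is described by $O(n^2)$ inequalities, so the bounds cannot come from counting facets. Instead, we force the algorithm to derive the same inequalities many times with ever better constants. The main difficulty is to prevent a well-informed strategy from going directly to the best constants or to the final values.

Section 2 recalls the algorithm, and Section 3 the cubic bound for variable elimination. Section 4 deals with maximal overlap. In Section 5 we construct the main family of systems, and in Section 6 we analyse all runs on it. Section 7 gives the extensions and Section 8 discusses related work.

## 2 Preliminaries

We consider $n$ rational variables with a total order $\prec$. The *level* of a variable is its position in this order. We place the constant $0$ below all variables, at level $0$.

A *difference constraint* has the form $v\ge u+c$, also written $u\le v-c$, where $c\in\mathbb Q$ and each of $u,v$ is a variable or $0$. Its *type* is the pair $(u,v)$. If $u=v$, the constraint is *trivial*. Otherwise its level is the greater of the levels of $u$ and $v$. It is a *lower bound on* $v$ if $v\succ u$, and an *upper bound on* $u$ if $u\succ v$. Thus a constraint is a bound only on its greatest variable. The *value* of a bound under an assignment $\sigma$ is the value of its other side, $\sigma(u)+c$ or $\sigma(v)-c$ respectively. A system is *acyclic* if the types of its constraints, viewed as arcs, form an acyclic graph.

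A *conflict* at $v$ is a pair of bounds $v\ge u+c$ and $v\le w+c'$ on $v$ such that the first has a greater value than the second. Equivalently, $\sigma$ violates their *resolvent* $w\ge u+c-c'$. If there is no conflict at $v$, the bounds on $v$ define a non-empty interval $I(v)$.

On difference constraints, Algorithm 1 of [7] works as follows. It maintains a system $S$, an assignment $\sigma$ and a *current variable* $v$, initially the least one. It repeats the following step.

- If there is a conflict at $v$, it selects one and adds the resolvent to $S$. This is a *CR-inference*. If the resolvent is trivial, the answer is "unsatisfiable". Otherwise the greatest variable of the resolvent becomes current.
- If there is no conflict at $v$, it *passes* $v$. If $\sigma(v)\notin I(v)$, it first replaces $\sigma(v)$ by a selected value in $I(v)$. Then the next variable becomes current, or $\sigma$ is returned if there is none.

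A *run* is an execution with arbitrary selections. A *maximal overlap run* always selects a conflict formed by a lower bound of the greatest value and an upper bound of the least value. Ties and values are still arbitrary.

We use the following properties, which are Lemmas 6 and 7 of [7].

**Lemma 1.** *Whenever $v$ is current, $\sigma$ satisfies all bounds on variables below $v$. In particular, two bounds on $v$ whose resolvent is already in $S$ do not form a conflict.* ❑

## 3 Fourier-Motzkin Elimination with Subsumption

The Fourier-Motzkin method replaces all bounds on the greatest variable by their resolvents, and repeats this until no variable is left. By *subsumption* we mean keeping only the strongest constraint of each type. On difference constraints the resulting procedure is the directional path consistency algorithm of Dechter, Meiri and Pearl [4], and the following bound is well known.

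**Lemma 2.** *Under any variable order, the Fourier-Motzkin method with subsumption decides a system of difference constraints using at most $n^3$ inferences.*

*Proof.* After subsumption, the variable of level $k$ has at most $k$ lower bounds and at most $k$ upper bounds. Eliminating it produces at most $k^2$ resolvents, all of which are difference constraints. ❑

## 4 Maximal Overlap

We begin with maximal overlap. Its analysis introduces one of the devices of the main construction: a variable that keeps an old value and so prevents other variables from moving too far.

**Theorem 1.** *(i) For every $d\ge1$ there are a satisfiable acyclic difference system with $n=5d+2$ variables and constants of $O(n)$ bits, and a variable order, such that every maximal overlap run from the zero assignment makes at least $2^{d+1}>2^{n/5}$ CR-inferences.*

*(ii) Every maximal overlap run on a difference system with $n$ variables makes at most $3^{n+1}/2$ CR-inferences.*

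The system for (i) has the variables
$$t_d\prec\dots\prec t_1\prec p_0\prec q_0\prec p'_1\prec q'_1\prec p_1\prec q_1\prec\dots\prec p'_d\prec q'_d\prec p_d\prec q_d .$$
It consists of $p_d\ge2^d$, $q_d\ge 2^d$ and, for $1\le h\le d$, the constraints
$$
\begin{array}{llll}
p_h\le p'_h, & p'_h\le p_{h-1}+2^{h-1}, & p_h\le q_{h-1}+2^{h-1},\\[2pt]
q_h\le q'_h, & q'_h\le p_{h-1}, & q_h\le q_{h-1}, & q'_h\le t_h,
\end{array}
$$
$$v\le t_h+2^{h-1}\quad\text{for every variable } v \text{ of index less than } h.$$
It is acyclic, and assigning $2^d$ to all variables satisfies it.

Every constraint with two variables is an upper bound and holds under the zero assignment. By induction along a run, all derived constraints have the form $v\ge c$, values only increase, and all upper bounds hold at all times.

Denote by $\mathit{raise}(v,c)$ the part of a run that begins when $v$ first becomes current with a violated bound $v\ge c$ and ends when $v$ is updated. It behaves as a recursive procedure. While some bound $v\le w+b$ has value less than $c$, it selects such a bound of the least value and calls $\mathit{raise}(w,c-b)$. After this call the run returns to $v$ without further changes, since the variables between $w$ and $v$ still satisfy their bounds.

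**Lemma 3.** *Suppose that all variables of index at most $h$ have value $c$. Suppose that a maximal overlap run then performs $\mathit{raise}(p_h,c+2^h)$ and later $\mathit{raise}(q_h,c+2^h)$, changing none of these variables in between. Then these two calls include at least $2^{h+1}$ calls on $p_0$ or $q_0$, and afterwards all variables of index at most $h$ have value at least $c+2^h$.*

*Proof.* We use induction on $h$. The case $h=0$ is immediate. Let $h\ge1$, $c'=c+2^{h-1}$ and $c''=c+2^h$. Calls on $t_j$ with $j>h$ change only variables of index greater than $h$, so we ignore them.

The remaining upper bounds on $p_h$ come from $p'_h$ and $q_{h-1}$ and have values $c$ and $c'$. So the run first calls $\mathit{raise}(p'_h,c'')$, which calls $\mathit{raise}(p_{h-1},c')$. No chain of upper bounds leads from $p'_h$ to $q_{h-1}$. Hence $q_{h-1}$ still has value $c$, and $\mathit{raise}(q_{h-1},c')$ follows. By induction, all variables of index less than $h$ now have value at least $c'$.

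The constants along any chain of upper bounds from $p_h$ to $t_h$ add up to at least $2^h$, so $t_h$ has not been raised. By the bounds $v\le t_h+2^{h-1}$, all variables of index less than $h$ therefore have value exactly $c'$. Also, $q'_h$ still has value $c$.

In $\mathit{raise}(q_h,c'')$ the bounds from $q'_h$ and $q_{h-1}$ thus have values $c$ and $c'$. The run first calls $\mathit{raise}(q'_h,c'')$, which calls $\mathit{raise}(t_h,c'')$ and $\mathit{raise}(p_{h-1},c'')$. It then calls $\mathit{raise}(q_{h-1},c'')$. A second application of the induction hypothesis gives both claims. ❑

*Proof of Theorem 1.* (i) Nothing changes until $p_d$ becomes current. The run then performs $\mathit{raise}(p_d,2^d)$ and $\mathit{raise}(q_d,2^d)$. Every call on $p_0$ or $q_0$ is started by a CR-inference, so Lemma 3 gives the bound.

(ii) For $u\ne v$, let $N(u,v)$ be one plus the number of derived constraints of type $(u,v)$. Maximal overlap uses only the currently strongest constraint of each type. The pair formed by the strongest constraints of types $(u,w)$ and $(w,v)$ takes fewer than $N(u,w)+N(w,v)$ values during the run. By Lemma 1, each such pair is resolved at most once. Hence
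$$N(u,v)\le 1+\sum_{w\succ u,v}\bigl(N(u,w)+N(w,v)\bigr).$$
Downward induction on $k$ gives $N(u,v)\le3^{n-k}$ for each of the $2k$ types of level $k$. Including a possible trivial resolvent, the number of CR-inferences is at most $1+\sum_{k=1}^n2k(3^{n-k}-1)\le 3^{n+1}/2$. ❑

A different strategy can avoid the doubling in Lemma 3 by resolving with $q_{h-1}$ before $p'_h$ or $q'_h$. To defeat all strategies, we must make sure that no such shortcut is a conflict at the moment when it could be selected.

## 5 The Systems $D_d$

The system $D_d$ consists of $d$ nested *stages*. Stage $h$ makes the algorithm execute a fixed program, in the course of which it goes through stage $h-1$ twice. The variables are also divided into *groups*. Before each execution of stage $h-1$, the program moves every group to a new position. Different groups move by different amounts, which makes the constraints derived in the first execution too weak to matter in the second.

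Fix $d\ge1$ and put
$$B=2d+2,\qquad e_h=B^{h+1}-B^h=(2d+1)B^h,\qquad a_{1g}=2g+1,\qquad a_{2g}=g+d+1 .$$
For $0\le g,r<d$ we have
$$1\le a_{1g}<a_{2g}\le 2d,\qquad a_{1r}-a_{1g}=2(r-g),\qquad a_{2r}-a_{2g}=r-g. \tag{1}$$

**Programs.** For $1\le h\le d$, stage $h$ has variables $f^h_0,\dots,f^h_{h-1}$, called *lifts*. Its program consists of two *rounds* $i=1,2$. Round $i$ has three parts:

- (a) $\mathit{move}(g,\,a_{ig}B^h)$ for $g=0,\dots,h-1$, in this order;
- (b) $\mathit{load}(i,g,r)$ for all $0\le g<r<h$, in any fixed order;
- (c) $\mathit{move}(h-1,\,a_{i,h-1}B^h+e_{h-1})$.

Each $\mathit{move}(g,c)$ has its own variable $t$, called a *stop* with *offset* $c$. The move abbreviates the two instructions
$$\mathit{push}(f^h_g,c);\quad \mathit{push}(t,e_h).$$
By (1) and $e_{h-1}<B^h$, the offsets for a fixed $g$ increase strictly along the program and lie strictly between $0$ and $e_h$.

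**Variables.** Each push and each load has its own variable, called its *gate*. The variables of stage $h$ are its stops, lifts and gates.

*Group* $g$ contains, from every stage, the lift $f^h_g$, the stops and gates of the moves $\mathit{move}(g,\cdot)$, and the gates of the loads $\mathit{load}(\cdot,g,\cdot)$. A gate of stage $h$ has *rank* $h$ if it belongs to a push, and rank $r$ if it belongs to $\mathit{load}(i,g,r)$.

The *anchor* $s_r$ is the lift $f^{r+1}_r$ for $1\le r<d$. We let $s_d$ denote the constant $e_d$.

**Order.** Let $V_h$ be the set of variables of stages $1,\dots,h$, with $V_0=\emptyset$. Only the groups $0,\dots,h-1$ occur in $V_h$. We order $V_h$ recursively:
$$\text{stops of stage } h\ \prec\ f^h_0\prec\dots\prec f^h_{h-1}\ \prec\ V_{h-1}\ \prec\ \text{gates of stage } h .$$
The stops and the gates of a stage are ordered as in its program.

**Constraints.** Stage $h$ contributes the following constraints.

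- **(D1)** $v\ge f^h_g$, for every $v\in V_{h-1}$ of group $g$.
- **(D2)** $v\le t+c$, for every stop $t$ of stage $h$ with group $g$ and offset $c$, where $v$ is $f^h_g$ or any variable of group $g$ in $V_{h-1}$.
- **(D3)** $z\le v+B^{h+1}-c$, where $z$ is the gate of an instruction $\mathit{push}(v,c)$ of stage $h$.
- **(D4)** $z\le z'+(a_{ir}-a_{ig}+1)B^h-B^{h-1}$, where $z$ is the gate of an instruction $\mathit{load}(i,g,r)$ of stage $h$, and $z'$ is any gate of stage $h-1$ with group $g$ and rank $r$.

In addition, $D_d$ contains

- **(D5)** $z\ge s_r+B^d$, for every gate $z$ of stage $d$, where $r$ is the rank of $z$.

Each constraint is a bound on the variable on its left. Constraints (D1)–(D4) relate two variables of the same group and hold when these have equal values. We call (D3) and (D4) the *own bounds* of the gate $z$. By (1), the constants in the own bounds of a gate of stage $h$ are at least $B^h$.

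*Example 1.* Let $d=2$, so $B=6$ and $s_1=f^2_1$. Consider the first gate $z'$ of stage 1, whose own bound is $z'\le f^1_0+30$.

In round 1 of stage 2, part (a) sets all of $V_1$ to $36$ and sets $s_1$ to $108$. The load gate $z$ has the bounds $z\ge s_1+36$ and $z\le z'+102$, which are now in conflict. The resolvent $z'\ge s_1-66$ only requires $z'\ge42$. It causes no conflict at $z'$, so no strategy can resolve it further at this point. Part (c) then sets $s_1$ to $138$. Now $z'\ge72$ is required, and the gates of stage 1 produce their conflicts one by one, in the order of their levels.

Round 2 sets $V_1$ to $108$, and sets $s_1$ first to $144$ and then to $174$. The old resolvent requires at most $z'\ge108$ and has no effect. The second load derives $z'\ge s_1-30$, and stage 1 is executed again. ❑

## 6 A Lower Bound for All Strategies

**Theorem 2.** *The system $D_d$ is acyclic and satisfiable. It has $n=\Theta(d^3)$ variables, $O(d^4)$ constraints and integer constants of $O(d\log d)$ bits. Under the order of Section 5, every run of CRA on $D_d$ from the zero assignment makes at least $2^d\ge 2^{(3n)^{1/3}-4}$ CR-inferences.*

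We derive the theorem from two lemmas. The first concerns the form of the system and the second describes its runs.

**Lemma 4.** *The system $D_d$ is acyclic and has the size stated in Theorem 2. Moreover, $3n<(d+4)^3$.*

*Proof.* Stage $h$ has $2(h+1)$ stops, $h$ lifts and $4(h+1)+h(h-1)$ gates. This makes $h^2+6h+6<(h+3)^2$ variables, and summing over $h$ gives the claims about $n$. There are $O(d)$ bounds on each variable, and no constant exceeds $B^{d+1}$ in absolute value.

No arc enters $0$. An arc of (D5) starts at $0$ or leads to a smaller group, and all other arcs stay within a group. List the variables of a group as follows: the gates of stage $d$, the lift of stage $d$, the gates of stage $d-1$, the lift of stage $d-1$, and so on, followed by the stops in increasing order of stage. All arcs of (D1)–(D4) go forward in this list. ❑

A *link* is a lower bound $v\ge s_r+m$ on a variable $v$ of group $g$ and stage $j$, where $g<r\le j$. Given a vector $\alpha$ of rationals, the *$\alpha$-excess* of this link is $\varepsilon=m-\alpha_g+\alpha_r$. The value of the link is then
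$$\alpha_g+(\sigma(s_r)-\alpha_r)+\varepsilon. \tag{2}$$

We say that a run *enters stage $h$ at* $\alpha=(\alpha_0,\dots,\alpha_h)$ if the least variable of $V_h$ is current and the following conditions hold.

- **(E1)** We have $\sigma(s_h)=\alpha_h+e_h$. Every variable of group $g$ in $V_h$, except possibly the gates of stage $h$, has value $\alpha_g$.
- **(E2)** For every gate $z$ of stage $h$, with rank $r$, the system $S$ contains a link $z\ge s_r+m$ of $\alpha$-excess $B^h$. We call it the *label* of $z$.
- **(E3)** Every other bound on a variable of $V_h$ is one of (D1)–(D4) or is a link of $\alpha$-excess at most $-e_h$.
- **(E4)** On variables of group $g$ in $V_h$, the bounds (D1) contributed by stages greater than $h$ have values at most $\alpha_g$. The bounds (D2) contributed by these stages have values at least $\alpha_g+B^{h+1}$.

**Lemma 5.** *Suppose that a run enters stage $h$ at $\alpha$. Then it goes on to pass the last gate of stage $h$. In doing so it makes at least $2^h$ CR-inferences, each of which derives a link of $\alpha$-excess at most $0$ on a variable of $V_h$. When it has passed this gate,*
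$$\alpha_r\le\sigma(s_r)\le\alpha_r+e_h\qquad(1\le r\le h). \tag{3}$$

*Proof.* We use induction on $h$ and follow the run through the program of stage $h$. The current variable will stay in $V_h$, so the value of $s_h$ and condition (E4) persist. We verify that the following invariants hold when the run first reaches each gate of stage $h$.

- **(I1)** For every earlier gate of stage $h$, all resolvents of its label with its own bounds are in $S$.
- **(I2)** The lift $f^h_g$ has value $\alpha_g+c$, where $c$ is the amount of its latest push, or $0$ if there has been none. A stop of stage $h$ and group $g$ has value $\alpha_g$ before its push and at least $\alpha_g+e_h$ after it.

Condition (3) holds on entry by (E1). Every value that an anchor receives in the steps below satisfies it as well.

*Inherited bounds.* Call the links in (E3) and the bounds in (E4) *inherited*. By (2), (3) and (E4), inherited lower bounds on group $g$ have values at most $\alpha_g$, and inherited upper bounds have values at least $\alpha_g+B^{h+1}$. Together with (E1), this shows that on entry all variables of $V_h$ below the gates of stage $h$ satisfy their bounds. So the run reaches the first gate without any change, and the invariants hold there.

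*Gates.* Let $z$ be a gate of stage $h$ and group $g$, and suppose that $z$ is current. The bounds on $z$ are its label, its own bounds and inherited bounds. By (2) and (3), the label has value at most $\alpha_g+B^{h+1}$. The own bounds have values at least $\alpha_g$, by (I2), (D1) and Lemma 1. Therefore a conflict at $z$ can only consist of the label and an own bound.

Once all the corresponding resolvents are in $S$, the run passes $z$ whenever it reaches it, by Lemma 1. The value given to $z$ does not matter, since $z$ occurs in no bound on another variable of $V_h$.

*Pushes.* Suppose that the run first reaches the gate $z$ of $\mathit{push}(v,c)$, where $v$ has group $g$. The label of $z$ has value $\alpha_g+e_h+B^h=\alpha_g+B^{h+1}$. Its resolvent with (D3) is a link on $v$ of $\alpha$-excess $c-e_h\le0$ and value $\alpha_g+c$. By (I2) this link is violated. So there is exactly one conflict at $z$, the link is derived, and $v$ becomes current.

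If $v$ is a stop, then $c=e_h$ and all other bounds on $v$ are inherited. There is no conflict, and $v$ increases to a value of at least $\alpha_g+e_h$. Among the bounds on other variables, a stop occurs only in upper bounds. These remain satisfied, so the run returns to $z$ without further changes and passes it.

If $v=f^h_g$, then by (I2) the stop of the present move gives an upper bound of value exactly $\alpha_g+c$. All other upper bounds on $v$ have greater values. The other lower bounds are inherited or come from earlier pushes, and have smaller values. Hence $I(v)=\{\alpha_g+c\}$, and $v$ receives this value. The other lifts of stage $h$ are unaffected. What happens next in $V_{h-1}$ is described under parts (a) and (c) below.

*Rounds.* In round $i$, put $\beta_g=\alpha_g+a_{ig}B^h$ for $0\le g<h$. For a link with anchor $s_r$ on a variable of group $g$, where $g<r<h$, we have
$$\beta\text{-excess}=\alpha\text{-excess}+(a_{ir}-a_{ig})B^h. \tag{4}$$
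We claim that at the beginning of each round
$$\text{every link on a variable of } V_{h-1} \text{ has } \beta\text{-excess at most } -e_{h-1}. \tag{5}$$
In round 1, by (E3), (1) and (4), the $\beta$-excess is at most $-e_h+(2d-2)B^h=-3B^h$, so (5) holds. We prove it for round 2 after analysing a round in which it holds.

*Part (a).* Suppose that $f^h_g$ has just received the value $\beta_g$. We show that the run passes through $V_{h-1}$ without a conflict, sets its variables of group $g$ to $\beta_g$, and leaves its other variables unchanged. We use induction on $g$ and, for each $g$, induction along the variable order. Let $v\in V_{h-1}$ be current and let $g'$ be its group.

Consider a link on $v$ with anchor $s_r$. If $r\le g$, then $s_r$ has already been set to $\beta_r$. If $r>g$, then the stop of $\mathit{move}(r,a_{ir}B^h)$ has not yet been pushed, so $\sigma(s_r)\le\beta_r$ by (D2) and Lemma 1. In both cases the link has value at most $\beta_{g'}$, by (2) and (5).

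Suppose that $g'=g$. The lift $f^h_g$ gives a lower bound of value $\beta_g$, and the stop of the present move gives an upper bound of the same value. The value $\beta_g$ satisfies the links, the inherited bounds and the bounds from the other stops of stage $h$. It also satisfies the bounds (D1)–(D4) contributed by stages less than $h$, since they refer to variables already set to $\beta_g$. Hence $I(v)=\{\beta_g\}$.

Suppose that $g'\neq g$. The bounds on $v$ held when the gate of the push was current. The only ones whose values can have changed are links with anchor $s_g$. These exist only if $g'<g$, in which case $\sigma(v)=\beta_{g'}$ and they still hold. So $v$ is unchanged.

At the end of part (a), therefore, every variable of group $g$ in $V_{h-1}$ has value $\beta_g$, and $\sigma(s_r)=\beta_r$ for $r<h$. Moreover,
$$\text{for } g<h-1,\text{ the bounds (D2) of stages}\ge h\text{ on group } g \text{ in } V_{h-1}\text{ have values}\ \ge\beta_g+B^h. \tag{6}$$
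For stages greater than $h$ this follows from (E4). For a pushed stop of stage $h$ it follows from $e_h\ge(a_{ig}+1)B^h$. A stop of such a group can be unpushed only if $i=1$, and then its offset is $a_{2g}B^h\ge(a_{1g}+1)B^h$.

*Part (b).* Suppose that the run first reaches the gate $z$ of $\mathit{load}(i,g,r)$. By (4), its label has $\beta$-excess $(a_{ir}-a_{ig}+1)B^h$. For each gate $z'$ of stage $h-1$ with group $g$ and rank $r$, the resolvent of this label with (D4) is thus a link on $z'$ of $\beta$-excess $B^{h-1}$. Its $\alpha$-excess is negative, by (1) and (4). Its value is $\beta_g+B^{h-1}$, whereas $\sigma(z')=\beta_g$. So every such $z'$ gives a conflict at $z$.

Whichever conflict is selected, the corresponding $z'$ becomes current. Its other lower bounds have values at most $\beta_g$. Its own bounds have constants at least $B^{h-1}$ and refer to variables of value $\beta_g$. Its remaining upper bounds are covered by (6). Hence there is no conflict at $z'$, and its value is increased.

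Among the bounds on other variables, $z'$ occurs only in upper bounds, so the run returns to $z$ without further changes. This repeats until all the links have been derived, and then $z$ is passed. At the end of part (b), every gate of stage $h-1$ has received one new link, of $\beta$-excess $B^{h-1}$, whose anchor corresponds to its rank. No other variable of $V_{h-1}$ has changed.

*Part (c).* The first push sets $f^h_{h-1}$ to $\beta_{h-1}+e_{h-1}$. If $h=1$, the run proceeds directly to the gates of stage $h$. If $h>1$, this lift is $s_{h-1}$, and the least variable of $V_{h-1}$ becomes current. We check that the run now enters stage $h-1$ at $\beta$:

- (E1) and (E2) were established in parts (a) and (b) and by the present push;
- (E3) follows from (5), since the new labels are the only bounds on $V_{h-1}$ added in this round;
- (E4) follows from $\sigma(f^h_g)=\beta_g\ge\alpha_g$, from (E4) for stage $h$, and from (6).

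By the induction hypothesis, the run passes the last variable of $V_{h-1}$ after at least $2^{h-1}$ CR-inferences. These derive links on $V_{h-1}$ of $\beta$-excess at most $0$, and hence, by (4), of $\alpha$-excess at most $0$. Each anchor $s_r$ with $r<h$ is left in $[\beta_r,\beta_r+e_{h-1}]\subseteq[\alpha_r,\alpha_r+e_h]$, so (3) holds. The run passes the gates of stage $h$ up to the present one, and then performs the push of the stop. This ends the round.

*The second round.* After round 1, every link on $V_{h-1}$ has excess at most $B^{h-1}$ with respect to the vector $\beta$ of that round. By (1) and (4), changing to the vector of round 2 decreases the excess by $(r-g)B^h\ge B^h$. The new excess is at most $B^{h-1}-B^h=-e_{h-1}$, which is (5) for round 2.

Thus both rounds are carried out, and the last gate is passed with (3) in force. If $h=1$, the eight pushes give eight CR-inferences. If $h>1$, the two executions of stage $h-1$ give at least $2\cdot2^{h-1}$. ❑

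*Proof of Theorem 2.* A run from the zero assignment starts by entering stage $d$ at $\alpha=(0,\dots,0)$. Indeed, (E1) holds because $s_d=e_d$, the labels are the constraints (D5), there are no other links, and (E4) is vacuous. By Lemma 5, the run makes at least $2^d$ CR-inferences and passes the greatest variable. It then returns a solution, so $D_d$ is satisfiable. Lemma 4 gives the remaining claims. ❑

## 7 Extensions

We now consider three improvements suggested in [7] and their effect on Theorem 2. All runs start from the zero assignment.

**Removing redundant constraints.** In [7, Section 8], a constraint of level $k$ is called redundant if it follows from the other constraints of levels at most $k$. Removing it preserves, for every $j$, the set of solutions of the constraints of levels at most $j$. By Lemma 1, removal therefore changes neither the existence of a conflict at the current variable $v$ nor, when there is no conflict, the interval $I(v)$. A conflict in the reduced system is also a conflict in the full one. So the steps of a run with removals form an ordinary run, and Theorem 2 applies to it.

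**Chernikov's restrictions.** The *index set* of a constraint is the set of input constraints used to derive it. Chernikov's tests [1], in the form given in [7, Section 8], reject a new constraint of level $l$ in two cases: its index set has more than $n-l+1$ elements, or it contains the index set of an existing constraint of level $l$.

In an acyclic difference system, an index set is a path whose inner vertices have greater levels than both of its ends. For a constraint of level $l$, it has at most $n-l$ inner vertices, so the first test does not reject. Every proper subpath has an end of level greater than $l$, and the same constraint is never derived twice, so the second test does not reject either. Hence these tests block no inference of CRA on $D_d$.

**Choosing the order.** Some restriction on the order is necessary. Under a topological order, all constraints of $D_d$ are lower bounds, and no conflict arises. However, this structure can be hidden from any heuristic that does not read the constants.

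**Corollary 1.** *Suppose that the variable order is chosen by a deterministic procedure that sees the coefficients of the variables but not the constant terms. Then there are satisfiable difference systems with $n$ variables and size polynomial in $n$, for infinitely many $n$, on which every run from the zero assignment under the chosen order makes $2^{\Omega(n^{1/3})}$ CR-inferences.*

*Proof.* The system $D_d$ has at most one constraint of each type. Put $M=B^{d+1}$. For each missing non-trivial type, add the constraint of that type among $v\ge0$, $v\le M$ and $v\le w+M$. There is now exactly one constraint of every non-trivial type. If we list the constraints by type, the procedure sees the same input however the variables are named. Name them so that it chooses the order of Section 5.

All values stay in $[0,M]$, so the added constraints hold at all times. The added lower bounds have values at most $0$, and the added upper bounds have values at least $M$. Whenever a stage $h$ is entered at $\alpha$, we have $0\le\alpha_g$ and $\alpha_g+B^{h+1}\le M$. This holds for stage $d$ and passes from $\alpha$ to $\beta$ by (1). We may therefore count the added constraints among the inherited bounds, and the proof of Lemma 5 applies. ❑

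Finally, the zero assignment is not special, since translating the variables adapts each of our lower bounds to any other prescribed initial assignment. Unsatisfiable versions of the systems in Theorems 1(i) and 2 are obtained by adding a new greatest variable $w$ with $w\ge1$ and $w\le0$. These versions are no longer acyclic.

## 8 Related Work

Conflict resolution was introduced in [7], where it is separated from the Fourier-Motzkin method using an example from Schrijver [14]. Heuristics for it are compared experimentally in [8]. We are not aware of an earlier superpolynomial lower bound for the algorithm on difference constraints, even for a single strategy.

Similar model-driven procedures include generalised DPLL [10], natural domain SMT [3], MCSAT [11] and bound propagation [9]. Their rules differ from those of CRA, and our bounds do not automatically carry over. Cheung [2] shows that the worst-case running time of bound propagation is exponential. Promies et al. [13] give an exponential example for FMplex, a variant of variable elimination with case splits. That example uses general inequalities and a fixed branching rule. In the propositional setting, Mull, Pang and Razborov [12] study how a fixed decision order limits clause learning.

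The idea behind Theorem 1(i), repeated improvement of labels along paths weighted by powers of two, comes from the exponential examples for shortest path algorithms of Johnson [5] and Kershenbaum [6]. Those examples are directed against a particular scanning rule, and the algorithms they treat have no choice of values. The additions here are the stops, which control the choice of values, and the moving anchors, which make the choice of conflicts irrelevant.

## 9 Conclusions

The absence of redundant inferences does not make conflict resolution polynomial, even on a class where subsumption makes the Fourier-Motzkin method cubic. With a prescribed order and initial assignment, acyclic difference constraints can force $2^{\Omega(n^{1/3})}$ inferences under every selection of conflicts and values. For maximal overlap, the worst case on difference constraints is $2^{\Theta(n)}$.

Among the parameters of the algorithm, only the variable order and the initial assignment could therefore yield a polynomial bound on this class. It remains open whether the exponent $1/3$ can be improved, and whether a uniformly random order, or an order that changes during the run, gives such a bound.
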